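# Shortest Paths and the Comparison of Rates of Convergence of Asynchronized Iterative Methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Elsner and Neumann gave a condition on the time lags of two asynchronized block iterations under which the first converges at least as fast as the second for every nonnegative iteration matrix of spectral radius less than one. Their condition is sufficient but not necessary. We give necessary and sufficient conditions for regulated schedules with bounded lags. For any two such schedules, the errors compare up to a subexponential factor for all these matrices exactly when the schedules compare in the same way on all shortest-path recursions. This characterizes the inequality between the rates, and gives its best exponent, whenever the rates of the second schedule are limits. That is the case for periodic schedules and, almost surely, for stationary ergodic ones. For two periodic schedules it suffices to test scaled cyclic permutation matrices, and deciding the inequality is PSPACE-complete. We also characterize the ordering of the iterates from monotonic starting vectors. For cyclic updating of $m$ blocks with lags at most $T$, smaller lags are always at least as good if and only if $T\le m+1$.

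## 1. INTRODUCTION

In [5] Elsner and Neumann asked whether an asynchronized iteration that always reads more recent data than another must converge at least as fast. For constant lags and cyclic updating this had been proved by Elsner, Neumann, and Vemmer [6]. It was shown in [5] that the answer is negative in general, and positive under an extra condition on the lags. Our aim is to replace that condition by exact ones.

We use a model of the type introduced by Chazan and Miranker [4]. Fix positive integers $m,S,T$. A matrix $B$, of any order $n$, is *admissible* if $B\ge0$, $\rho(B)<1$, and each of its indices is assigned to one of $m$ blocks. Let $E_k$ be the diagonal projection onto block $k$. Empty blocks are allowed; filling them with zero rows and columns affects none of our statements.

A *schedule* $s$ consists of sets $J_i\subseteq\{1,\dots,m\}$ and integer lags $1\le s_i(k,l)\le T$, $i\ge1$. It is always assumed to be *regulated*: any $S$ consecutive sets $J_i$ cover all blocks. Starting from $e^{(0)},\dots,e^{(1-T)}$, the errors obey

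$$
E_ke^{(i)}=\begin{cases}\sum_{l=1}^m E_kBE_l\,e^{(i-s_i(k,l))},&k\in J_i,\\ E_ke^{(i-1)},&k\notin J_i.\end{cases}\tag{1.1}
$$

The schedules of [5] are those with $J_i=\{j_i\}$ and $s_i(k,l)=s_i$. We call them *simple*.

Let $A_i\ge0$ be the matrix of order $nT$ that maps $(e^{(i-1)},\dots,e^{(i-T)})$ to $(e^{(i)},\dots,e^{(i-T+1)})$, and put

$$
\varepsilon_s(t;B)=\|A_t\cdots A_1\|_\infty,\qquad \mathscr R(s;B)=\limsup_{t\to\infty}\varepsilon_s(t;B)^{1/t}.
$$

Thus $\varepsilon_s(t;B)=\max_{t-T<i\le t}\|e^{(i)}\|_\infty$ when all starting vectors equal the all-ones vector $\mathbf 1$, and $\mathscr R$ is the rate used in [5]. Theorem 3 of [5], which is derived from a comparison of iterates (Theorem 1 there), says that simple schedules $s,r$ with the same $\{j_i\}$ satisfy

$$
\mathscr R(s;B)\le\mathscr R(r;B)\quad\text{for all admissible }B\tag{1.2}
$$

provided that

$$
s_i-r_{i'}\le i-i'\quad\text{whenever }i'\le i.\tag{1.3}
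$$

The following example extends the scalar counterexample of [5] to $m$ blocks. Let $j_i\equiv i\pmod m$ and $(Bx)_k=\frac12x_{k-1}$, with indices modulo $m$. Put $M=2m+1$ and fix $h\ge3$. Let $s_i=m+2$ if $i$ is divisible by $M$ but not by $hM$, and $s_i=1$ otherwise. Let $r_i=2$ if $i\equiv1\pmod M$, and $r_i=s_i$ otherwise.

The value written at time $i$ is half of the one written at time $i-1$, $i-m-1$, or $i-M$, according as the lag is $1$, $2$, or $m+2$. Follow these dependencies backwards. Under $s$ they settle into $M$ unit steps and $h-1$ long steps per $hM$ units of time. Under $r$ they reach the residue $1$ modulo $M$ in boundedly many steps, and then cycle through the residues $m+1,m,\dots,1$. Hence, although $s_i\le r_i\le m+2$,

$$
\mathscr R(s;B)=2^{-(h+2m)/(hM)}>2^{-(m+1)/M}=\mathscr R(r;B).\tag{1.4}
$$

For large $h$ the process with the fresher data needs almost $m+1$ times as many steps.

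Apart from [5, 6], the closest comparison results known to us are those of Bertsekas and Tsitsiklis [1], for monotone iterations in which information arrives in order, and of Tsitsiklis [16], for Jacobi and Gauss–Seidel updating. These also give sufficient conditions. Later work bounds the rate of a single process in terms of its dependency graph (Hook and Dingle [12]) or of bounds on its delays (Feyzmahdavian and Johansson [7], and Carson and Ma [2] for randomized methods). We know of no earlier characterization of (1.2).

Section 2 first characterizes the ordering of the iterates (Theorem 1). It follows that (1.3) is needed only when $j_{i'}=j_i$. Our main result, Theorem 2, concerns the inequality $\mathscr R(s;B)\le\mathscr R(r;B)^\alpha$. Let $s$ be arbitrary, and suppose that the upper limits defining the rates of $r$ are limits. Then the inequality holds for all admissible $B$ if and only if $s$ advances at least $\alpha$ times as fast as $r$ on every shortest-path recursion. A version that compares errors at equal times needs no assumption on $r$.

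Section 3 makes the criterion explicit. One shortest-path test suffices if $r$ is periodic and the updates of each block read their data in order. Cycles suffice if both schedules are periodic, and (1.2) is then a PSPACE-complete property. All our necessity statements concern the class of all admissible matrices; for one given $B$ our conditions are only sufficient.

## 2. MAIN RESULTS

We first expand the error along chains of dependencies. Such expansions are known; see [3, 12]. Continue the schedule to $i\le0$ in any way compatible with $S$ and $T$, periodically if it is periodic. A *word* is a sequence $w=w_0w_1\cdots$ of blocks. Its *trace* from time $t$ is given by $t_0=t$ and

$$
u_\nu=\max\{i\le t_\nu:w_\nu\in J_i\},\qquad t_{\nu+1}=u_\nu-s_{u_\nu}(w_\nu,w_{\nu+1}).
$$

Each step satisfies $1\le t_\nu-t_{\nu+1}\le H:=S+T-1$. The *duration* of $w=w_0\cdots w_d$ is $D_s(t,w)=t-t_d$.

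For $t\ge1$, let $W_s(t)$ be the set of words $w_0\cdots w_d$ for which $d$ is the first index with $u_d\le0$. For such a word put $\tau_s(t,w)=\min(t_d,0)\in[1-T,0]$. Every infinite word has exactly one prefix in $W_s(t)$, and

$$
d\le t,\qquad |D_s(t,w)-t|\le H\qquad(w\in W_s(t)).\tag{2.1}
$$

Write $B_w=E_{w_0}BE_{w_1}\cdots BE_{w_d}$.

LEMMA 1.

(i) $e^{(t)}=\sum_{w\in W_s(t)}B_w\,e^{(\tau_s(t,w))}$.

(ii) *Let $x\ge0$ and $Bx\le x$. Let $U$ be a finite set of proper extensions of a word $v$, none of which is a prefix of another. Then $\sum_{w\in U}B_wx\le B_vBx$.*

*Proof.* If $u_\nu\ge1$, then (1.1) expresses $E_{w_\nu}e^{(t_\nu)}$ as the sum over $w_{\nu+1}$ of $E_{w_\nu}BE_{w_{\nu+1}}e^{(t_{\nu+1})}$. If $u_\nu\le0$, it equals $E_{w_\nu}e^{(\min(t_\nu,0))}$. Repeated substitution gives (i).

For (ii), use induction on the largest number of letters added to $v$. The words of $U$ that begin with $vl$ contribute at most $B_{vl}x$, and $\sum_lB_{vl}=B_vB$. ∎

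Call the starting vectors *monotonic* if

$$
0\le e^{(0)}\le e^{(-1)}\le\cdots\le e^{(1-T)},\qquad Be^{(1-T)}\le e^{(0)}.
$$

This is the cone $\mathscr K_T^{(T)}$ of [5]. If the infinite word $w$ has the prefix $v=w_0\cdots w_d$ in $W_s(t)$, put $\ell_s(t,w)=(d,\tau_s(t,v))$. We order these pairs lexicographically.

THEOREM 1. *For any schedules $s,r$ and any $t\ge1$, the following are equivalent:*

(i) *The errors satisfy $e_s^{(t)}\le e_r^{(t)}$ for every admissible $B$ and all common monotonic starting vectors.*

(ii) *$\ell_s(t,w)\ge\ell_r(t,w)$ for every infinite word $w$.*

*Proof.* Assume (ii). Each word of $W_s(t)$ has a unique prefix $v\in W_r(t)$. Group the terms of Lemma 1(i) by $v$. If $v\in W_s(t)$, its group has the single term $B_ve^{(\tau_s(t,v))}\le B_ve^{(\tau_r(t,v))}$. Otherwise Lemma 1(ii), with $x=e^{(1-T)}$, bounds the group by

$$
B_vBx\le B_ve^{(0)}\le B_ve^{(\tau_r(t,v))}.
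$$

Summing over $v$ gives (i).

Now suppose that $\ell_s(t,w)=(d,\tau)<\ell_r(t,w)$. Take indices $0,\dots,d$, with index $a$ in block $w_a$. Let $b_{a,a+1}=1$ for $a<d$, and let all other entries of $B$ vanish. Let the last entry of the starting vector $e^{(i)}$ be $0$ for $i>\tau$, and let all other starting entries be $1$. These vectors are monotonic. By Lemma 1(i), entry $0$ of $e_s^{(t)}$ is $1$ and entry $0$ of $e_r^{(t)}$ is $0$. ∎

COROLLARY 1. *Let $s,r$ be simple schedules with the same $\{j_i\}$, and suppose that*

$$
s_i-r_{i'}\le i-i'\quad\text{whenever } i'\le i\text{ and }j_{i'}=j_i.\tag{2.2}
$$

*Then Theorem 1(i) holds for all $t$, and (1.2) holds.*

*Proof.* Mark the $r$-trace of a word by primes. If $t_\nu\ge t'_\nu$ and $u'_\nu\ge1$, then $u_\nu\ge u_\nu'$, and (2.2) gives $t_{\nu+1}\ge t'_{\nu+1}$. By induction, $\ell_s\ge\ell_r$. Starting vectors all equal to $x=(I-B)^{-1}\mathbf 1\ge\mathbf 1$ are monotonic. Hence $\varepsilon_s(t;B)\le\|x\|_\infty\,\varepsilon_r(t;B)$. ∎

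REMARK. Theorem 1 of [5] requires only $Be^{(1-r_1)}\le e^{(0)}$ of the ordered starting vectors. This case is covered as well. Under (1.3), $s$ reads no vector older than $e^{(1-r_1)}$. Replacing the older ones by $e^{(1-r_1)}$ gives monotonic starting vectors, leaves the $s$-iterates unchanged, and does not increase the $r$-iterates.

The inequalities $s_i\le r_i\le T$ imply (1.3) only when $T\le2$. For cyclic updating we can now give the exact threshold for (1.2).

COROLLARY 2. *Let $j_i\equiv i\pmod m$. Then (1.2) holds for all simple schedules with $1\le s_i\le r_i\le T$ if and only if $T\le m+1$.*

*Proof.* Let $T\le m+1$. If $i'<i$ and $j_{i'}=j_i$, then $s_i-r_{i'}\le m\le i-i'$, so (2.2) holds. For $T\ge m+2$ use (1.4). ∎

We turn to exact conditions for the rates. A *network* $G$ is a finite directed graph that contains a cycle, has each vertex assigned to a block, and has positive arc lengths $c_{aa'}$. A walk $\gamma$ has a length $c(\gamma)$. The blocks of its vertices form a word, whose duration we denote by $D_s(t,\gamma)$.

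For $t\ge T$, let $\delta_s(t;G)$ be the least length of a walk whose word lies in $W_s(i)$ for some $t-T<i\le t$. The *speed* of $s$ on $G$ is

$$
v_s(G)=\liminf_{t\to\infty}\delta_s(t;G)/t .
$$

By (2.1) it is positive and finite. Equivalently, run the recursion $y_a\leftarrow\min_{a'}(c_{aa'}+y_{a'})$ from $y=0$ under the schedule $s$. Then $\delta_s(t;G)$ is the smallest entry of the last $T$ iterates.

An error is a sum over exponentially many walks, while $\delta_s$ is the length of one walk. We shall show that each quantity can imitate the other. First we check that the exact place where the walks stop does not matter.

Consider a finite directed graph with a cycle, with vertices assigned to blocks, and with positive arc *weights*, which are multiplied along walks. A family $\{\mathscr A_t\}$ of sets of walks is a *cut* if every infinite walk has a prefix in each $\mathscr A_t$ and if $|D_s(t,\gamma)-t|\le K$ for all $\gamma\in\mathscr A_t$, with $K$ independent of $t$. By (2.1), the walks with words in $W_s(t)$ form a cut.

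LEMMA 2. *For two cuts and all large $t$, the total weights of $\mathscr A_t$ and $\mathscr A'_t$ agree up to a bounded factor. So do their largest weights.*

*Proof.* Let the graph have $N$ vertices, and let $K$ serve for both cuts. Delete the last $N$ arcs of $\gamma\in\mathscr A_t$. The deleted part repeats a vertex, so the remainder extends to an infinite walk. This walk has a prefix $\gamma'\in\mathscr A_t'$.

The walks $\gamma$ and $\gamma'$ share a prefix of duration at least $t-K-NH$, so each has at most $2K+NH$ further arcs. Thus the map $\gamma\mapsto\gamma'$ changes weights by a bounded factor and has fibers of bounded size. The same holds with the cuts interchanged. ∎

If $\rho(B)=0$, then $\varepsilon_s(t;B)=0$ for large $t$. Otherwise put $\phi_s(t;B)=-\log\varepsilon_s(t;B)$. Networks are imitated by high entrywise powers, a device familiar from Friedland [9].

LEMMA 3. *Let $G$ be a network with $N$ vertices. Let $B^{[\theta]}$ have the entries $e^{-\theta c_{aa'}}$ on the arcs of $G$ and zeros elsewhere. For large $\theta$ this matrix is admissible, and for every schedule*

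$$
0\le\theta\,\delta_s(t;G)-\phi_s(t;B^{[\theta]})\le t\log N.
$$

*Proof.* Admissibility follows from $B^{[\theta]}\to0$. Start from $\mathbf 1$. Entry $a$ of $e^{(i)}$ is the sum of $e^{-\theta c(\gamma)}$ over the walks from $a$ with words in $W_s(i)$. These walks have at most $i$ arcs, and none is a prefix of another. So there are at most $N^i$ of them. ∎

The converse is the main step. It uses the classical identity by which a sum becomes a randomly perturbed maximum; see Hazan and Jaakkola [11] for its use with partition functions. Here one finite network has to serve for arbitrarily long times, so the same perturbations are used repeatedly.

LEMMA 4. *Let $s,r$ be schedules, let $B$ be admissible with $\rho(B)>0$, let $\eta>0$, and let $\mathscr T$ be an infinite set of times. There is a network $G$ such that, for infinitely many $t\in\mathscr T$,*

$$
|\delta_s(t;G)-\phi_s(t;B)|+|\delta_r(t;G)-\phi_r(t;B)|\le\eta t.
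$$

*Proof.* Fix $L\ge2$. Let $\mathscr P$ be the set of walks with $L$ arcs in the directed graph of $B$. Write $b(\pi)>0$ for the product of the entries of $B$ along $\pi$, and $b(U)=\sum_{\pi\in U}b(\pi)$.

The graph $G$ contains the $n$ indices of $B$, which we call *hubs*. For each $\pi=(a_0,\dots,a_L)\in\mathscr P$, join hub $a_0$ to hub $a_L$ by a path through $L-1$ new vertices, lying in the blocks of $a_1,\dots,a_{L-1}$. Since $\rho(B)>0$, the graph has a cycle. Let $N$ be its number of vertices.

Take independent exponential random variables $\xi_\pi$ of mean $1$. Give each arc of the path for $\pi$ the length $c(\pi)/L$, where

$$
c(\pi)=\log\bigl(\xi_\pi/b(\pi)\bigr).
$$

For nonempty $U\subseteq\mathscr P$, the minimum of $\xi_\pi/b(\pi)$ over $U$ is exponential with rate $b(U)$. Hence

$$
Y(U):=\min_{\pi\in U}c(\pi)+\log b(U)
$$

is distributed as the logarithm of an exponential variable of mean $1$. In particular, $\Pr(|Y(U)|>y)\le2e^{-y}$ for $y\ge0$. Also, all lengths are positive with probability $e^{-b(\mathscr P)}$. This tends to $1$ as $L\to\infty$, because $b(\mathscr P)=\mathbf 1^{\mathsf T}B^L\mathbf 1\to0$.

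For each time $i$, divide $\mathscr P$ into classes according to the first vertex, the last vertex, and the duration $D_s(i,\pi)$. There are at most $n^2HL$ classes. Let $X_i^s$ be the sum of $(|Y(U)|-\sqrt L)_+$ over these classes $U$. Then

$$
\mathbb E X^s_i\le2n^2HL\,e^{-\sqrt L}.\tag{2.3}
$$

Let $\mathscr A_t$ consist of the walks of $G$ that start anywhere and stop at the first hub at which their trace from $t$ has $t_\nu\le0$. This is a cut of $G$. Its projection to the graph of $B$ is also a cut, since every infinite walk there lifts to a walk from a hub. A walk of $\mathscr A_t$ is determined by its first vertex and its projection. Apply Lemma 2 to the graph of $B$, and to $G$ with the weights $e^{-c_{aa'}}$. With starting vectors $\mathbf 1$ we obtain

$$
\log\|e^{(t)}\|_\infty=\log\sum_{\gamma\in\mathscr A_t}b(\gamma)+O(1),\qquad
\min_{\operatorname{word}(\gamma)\in W_s(t)}c(\gamma)=\min_{\gamma\in\mathscr A_t}c(\gamma)+O(1).\tag{2.4}
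$$

Here $b(\gamma)$ is the weight of the projection of $\gamma$. The $O(1)$ terms may depend on $L$ and $\xi$, but not on $t$.

The *itinerary* of $\gamma\in\mathscr A_t$ lists its first vertex and its successive hubs, together with their times $t_\nu$. The hub-to-hub pieces start at times in $[1,t]$ that are at least $L$ apart. So their number $h$ is at most $t/L+1$. No itinerary is a prefix of another, so there are at most $N(nHL)^{t/L+1}$ itineraries.

The walks with a given itinerary have a common initial segment of fewer than $L$ arcs. Their remaining pieces range freely over classes $U_1,\dots,U_h$, which belong to distinct times in $[1,t]$. Their total weight is therefore $\prod_\mu b(U_\mu)$ up to a bounded factor, and their least length is

$$
-\log\prod_\mu b(U_\mu)+\sum_\mu Y(U_\mu)+O(1).
$$

Since the times are distinct, $|\sum_\mu Y(U_\mu)|\le h\sqrt L+\sum_{i=1}^tX_i^s$ for every itinerary. A sum of positive terms lies between its largest term and that term times the number of terms. Apply this to the sum over itineraries, and use (2.4) at the times $t-T+1,\dots,t$. We get

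$$
|\delta_s(t;G)-\phi_s(t;B)|\le\frac tL\bigl(\sqrt L+\log(nHL)\bigr)+\sum_{i=1}^tX_i^s+O(1).\tag{2.5}
$$

The same bound holds for $r$, with the same $G$.

By (2.3) and Fatou's lemma,

$$
Z=\liminf_{t\to\infty,\ t\in\mathscr T}\ \frac1t\sum_{i=1}^t(X_i^s+X_i^r)
\quad\text{satisfies}\quad \mathbb EZ\le4n^2HL\,e^{-\sqrt L}.
$$

Choose $L$ so large that $\mathbb EZ<\eta/4$, $(\sqrt L+\log(nHL))/L<\eta/4$, and $e^{-b(\mathscr P)}>\frac12$. By Markov's inequality, some outcome has $Z<\eta/2$ and all lengths positive. For this outcome (2.5) proves the lemma. ∎

Call a schedule $r$ *steady* if $\lim_t\varepsilon_r(t;B)^{1/t}$ exists for every admissible $B$.

THEOREM 2. *Let $s,r$ be schedules and let $\alpha>0$. Consider the following statements:*

(a) *$\varepsilon_s(t;B)\le e^{o(t)}\,\varepsilon_r(t;B)^\alpha$ as $t\to\infty$, for every admissible $B$.*

(b) *$\delta_s(t;G)\ge\alpha\,\delta_r(t;G)-o(t)$ as $t\to\infty$, for every network $G$.*

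(c) *$\mathscr R(s;B)\le\mathscr R(r;B)^\alpha$ for every admissible $B$.*

(d) *$v_s(G)\ge\alpha\,v_r(G)$ for every network $G$.*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *If $r$ is steady, all four statements are equivalent, and the largest exponent in* (c) *is*

$$
\alpha^*=\inf_G\frac{v_s(G)}{v_r(G)}.
$$

*In that case (1.2) holds if and only if $\alpha^*\ge1$.*

*Proof.* Matrices with $\rho(B)=0$ satisfy (a) and (c) trivially. If (a) holds, Lemma 3 gives

$$
\delta_s(t;G)\ge\alpha\,\delta_r(t;G)-\frac{\alpha t\log N}{\theta}-o(t)
$$

for every large $\theta$, and (b) follows. In the same way (c) implies (d), because $-\log\mathscr R(s;B)=\liminf_t\phi_s(t;B)/t$. Clearly (a) implies (c).

If (a) fails, there are $B$ and $\eta_0>0$ such that $\phi_s(t;B)\le\alpha\phi_r(t;B)-\eta_0t$ on an infinite set $\mathscr T$. Apply Lemma 4 with $\eta=\eta_0/(2+2\alpha)$. It yields a network with $\delta_s(t;G)\le\alpha\delta_r(t;G)-\eta_0t/2$ for infinitely many $t$. So (b) fails.

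Finally, let $r$ be steady. By Lemma 3, the upper and lower limits of $\delta_r(t;G)/t$ differ by at most $(\log N)/\theta$ for every large $\theta$. Hence $\delta_r(t;G)/t\to v_r(G)$, and (d) implies (b). ∎

COROLLARY 3. *Every periodic schedule is steady, and so is almost every realization of a stationary ergodic random schedule. For such an $r$, statements* (a)–(d) *are equivalent for every schedule $s$.*

*Proof.* If $r$ has period $p$, then $\varepsilon_r(hp;B)^{1/h}\to\rho(A_p\cdots A_1)$. The bound $\varepsilon_r(t+1;B)\le C\varepsilon_r(t;B)$ takes care of the intermediate times.

For a bounded stationary ergodic sequence of matrices, $\|A_t\cdots A_1\|^{1/t}$ converges almost surely (Furstenberg and Kesten [10]). So almost surely the limit exists for all rational admissible matrices at once. Given any admissible $B$ and $0<\eta<1$, choose a rational $B'$ with $(1-\eta)B\le B'\le B$. Lemma 1(i) and (2.1) give

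$$
(1-\eta)^t\varepsilon_r(t;B)\le\varepsilon_r(t;B')\le\varepsilon_r(t;B).
$$

Letting $\eta\to0$ shows that the limit exists for $B$. ∎

## 3. EXPLICIT CRITERIA FOR PERIODIC SCHEDULES

For a periodic schedule the speed is a minimum cycle ratio.

LEMMA 5. *Let $s$ have period $p$, and let $G$ be a network. Then $v_s(G)$ is the minimum of $c(\gamma)/D_s(t,\gamma)$ over all times $t$ and nontrivial closed walks $\gamma$ with $p\mid D_s(t,\gamma)$. Moreover, there is a constant $C$ such that*

$$
c(\gamma)\ge v_s(G)\,D_s(t,\gamma)-C\quad\text{for all } t \text{ and all walks }\gamma.\tag{3.1}
$$

*Proof.* A walk and its trace define a walk in a finite graph on the pairs (vertex of $G$, time modulo $p$). Each arc of this graph has a length and a duration. Let $v$ be the least ratio of length to duration among its simple cycles. Removing cycles from a walk proves (3.1) with $v$ in place of $v_s(G)$. So $v_s(G)\ge v$ by (2.1).

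Conversely, let $\gamma$ be closed with $p\mid D_s(t,\gamma)$. Repeating $\gamma$ from the times $t+hp$, $h\to\infty$, gives $v_s(G)\le c(\gamma)/D_s(t,\gamma)$. ∎

Say that $r$ is *in order* if, for all $k,l$, the time $i-r_i(k,l)$ is nondecreasing along the updates $i$ of block $k$. Constant lags are an example. If $r$ has period $p$, define a network $G_r$ as follows. Its vertices are the pairs $(t\bmod p,k)$, and such a pair lies in block $k$. For each $l$ there is an arc of length $D_r(t,kl)$ from $(t,k)$ to $(t-D_r(t,kl),l)$.

COROLLARY 4. *Let $r$ be periodic and in order, and let $s$ be any schedule. Then*

$$
\mathscr R(s;B)\le\mathscr R(r;B)^{v_s(G_r)}
$$

*for all admissible $B$, and no larger exponent has this property. In particular, (1.2) holds if and only if $v_s(G_r)\ge1$.*

*Proof.* The map $t\mapsto t-D_r(t,w)$ is nondecreasing and commutes with translation by $p$. Hence $|D_r(t,w)-D_r(t',w)|\le p$ for all $t,t'$. The walks of $G_r$ with word $w$ have the lengths $D_r(t,w)$, $0\le t<p$. By (2.1), $v_r(G_r)=1$, and so $\alpha^*\le v_s(G_r)$.

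Let $G$ be any network, and let $\gamma$, with word $w$, attain $\delta_s(t;G)$. Applying (3.1) to $r$ gives

$$
\delta_s(t;G)\ge v_r(G)D_r(0,w)-C\ge v_r(G)\,\delta_s(t;G_r)-C.
$$

Thus $\alpha^*\ge v_s(G_r)$, and Theorem 2 applies. ∎

If $s$ also has period $p$, then by Lemma 5 the condition $v_s(G_r)\ge1$ is the absence of a negative cycle in a graph with $p^2m$ vertices. It can be checked in polynomial time.

We now drop the assumption that $r$ is in order. A *loop* of a schedule $s$ of period $p$ is a pair $(t,w)$ with $w=w_0\cdots w_d$, $d\ge1$, $w_d=w_0$, and $p\mid D_s(t,w)$.

THEOREM 3. *Let $s,r$ have the common period $p$, and let $\alpha>0$. The following are equivalent:*

(i) *$\mathscr R(s;B)\le\mathscr R(r;B)^\alpha$ for every admissible $B$.*

(ii) *This inequality holds whenever $2B$ is a cyclic permutation matrix, of any order and with any assignment of indices to blocks.*

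(iii) *Every loop $(t,w)$ of $s$ satisfies $\alpha D_s(t,w)\le\max_{1\le t'\le p}D_r(t',w)$.*

(iv) *The inequality in* (iii) *holds up to an additive constant independent of the loop.*

*Proof.* Clearly (i) implies (ii), and (iii) implies (iv).

Assume (ii), and let $(t,w)$ be a loop with $d$ steps. Let $G$ be the cycle on $d$ vertices with word $w$ and all arc lengths $\log2$. Then $2B^{[1]}$ is a cyclic permutation matrix. Only one infinite walk leaves each vertex, so $\phi=\delta$ for both schedules, and (ii) gives $v_s(G)\ge\alpha v_r(G)$.

Put $D'=\max_{t'}D_r(t',w)$. Apart from fewer than $2d$ arcs, every walk in $G$ consists of copies of $w$, each of $r$-duration at most $D'$. Together with Lemma 5 this gives

$$
\frac{d\log2}{D_s(t,w)}\ge v_s(G)\ge\alpha v_r(G)\ge\frac{\alpha d\log2}{D'},
$$

which is (iii).

Assume (iv), with constant $C'$. Given a network $G$, choose $t$ and $\gamma$ attaining $v_s(G)$ in Lemma 5. Each $h$-fold repetition of $\gamma$ gives a loop of $s$. Applying (3.1) to $r$ yields

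$$
h\,c(\gamma)\ge v_r(G)\bigl(\alpha hD_s(t,\gamma)-C'\bigr)-C.
$$

Letting $h\to\infty$ gives $v_s(G)\ge\alpha v_r(G)$. Now (i) follows from Corollary 3. ∎

REMARK. Steadiness cannot be omitted from the implication (d) $\Rightarrow$ (c) of Theorem 2, nor periodicity of $s$ from the implication (ii) $\Rightarrow$ (i) of Theorem 3. Let $m=T=2$, and update both blocks at every time. A sequence $\{k_i\}$ in $\{1,2\}$ defines a schedule in which, at time $i$, block $k_i$ uses lag $2$ and the other block uses lag $1$.

First let $s$ have the constant lag $2$, and let $r$ be defined by the following sequence. Choose increasing times $n_h$ with $n_{h-1}/n_h\to0$, and a list $w^1,w^2,\dots$ in which every periodic word occurs infinitely often. Put $k_{n_h-2\nu}=w^h_\nu$ whenever $n_h-2\nu>n_{h-1}$, and choose the other $k_i$ arbitrarily. If $\mu$ is the least mean arc length of a cycle of $G$, then $v_r(G)\le\mu/2=v_s(G)$. So (d) holds with $\alpha=1$. Now let $B$ be the $2\times2$ matrix with all entries $\frac14$. Under $r$, the sum of the two errors obeys $y_i=\frac14(y_{i-1}+y_{i-2})$. Hence $\mathscr R(r;B)=(1+\sqrt{17})/8<2^{-1/2}=\mathscr R(s;B)$.

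Next let $s$ be defined by fair coin tosses $k_i$. Let $r$ use lag $2$ when $3\mid i$, and lag $1$ otherwise. For a fixed word, the steps of the $s$-trace from positive times are independent and uniform on $\{1,2\}$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely both rates equal $2^{-2/3}$ for all matrices in (ii). But take one vertex in each block, with all four arcs of length $1$. On this network $v_s=\frac12<\frac23=v_r$, so (1.2) fails.

Our last result shows that, unless P = PSPACE, no condition checkable in polynomial time, as (1.3) is, can characterize (1.2). Similar reductions for weighted automata are due to Velner [17] and to Filiot, Mazzocchi, and Raskin [8].

THEOREM 4. *Deciding (1.2) for two periodic schedules, given by tables for one common period, is PSPACE-complete. It remains so for simple schedules with $m=3$, $j_i\equiv i\pmod 3$, and $s_i\le r_i$.*

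*Proof.* For membership we search for a violation of Theorem 3(iii) with $\alpha=1$. Form a graph whose vertices record the current letter, the residue modulo $p$ of one $s$-trace, and the residues of $p$ traces of $r$. It has $V=mp^{p+1}$ vertices. Label each arc by the vector in $\mathbb Z^p$ whose entries are the $s$-step minus each of the $r$-steps. A violation is a walk from some $(l;q;1,\dots,p)$ to some $(l;q;\ast)$ whose labels sum to at least $\mathbf 1$.

Split such a walk at its first visits to vertices, and reduce each part to a simple path by deleting simple cycles. The remaining walk has at most $V^2$ arcs and visits the same vertices. So the deleted cycles can be reinserted with any multiplicities, and they have at most $(2VH+1)^p$ distinct label sums. With slack variables, the multiplicities that give a violation are the nonnegative integer solutions of $p$ linear equations, with integer data bounded in modulus by $a=V^2H+1$.

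Such a system with $n'$ unknowns, if solvable, has a solution with entries at most $n'(pa)^{2p+1}$ (Papadimitriou [14]). Hence there is a violation whose length has polynomially many binary digits. It can be guessed letter by letter in polynomial space. Nondeterministic and deterministic polynomial space coincide (Savitch [15]), so the problem is in PSPACE.

For hardness we use Kozen's theorem [13]: it is PSPACE-complete to decide whether given deterministic finite automata accept a common word. By binary coding we may take the alphabet to be $\{1,2\}$. Let there be $h$ automata, number all their states by $1,\dots,P-1$, and add a state $0$. For each state $q$ and letter $l\in\{1,2,3\}$, define a successor $f(q,l)$ and a cost $g(q,l)$:

- Within an automaton, the letters $1,2$ act by its transitions and cost $2$.
- The letter $3$ returns the automaton to its initial state. It costs $1$ if $q$ is accepting, and $h+2$ otherwise.
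- From state $0$, every letter leads to state $1$ and costs $3$.

Put

$$
\Delta_r(q,l)=q-f(q,l)+Pg(q,l),\qquad \Delta_s(q,l)=\begin{cases}2P,&q=0,\\1,&q\ne0.\end{cases}
$$

Then $1\le\Delta_s\le\Delta_r$. In each schedule, the update of block $l$ at time $3(\sigma-1)+l$ reads the iterate of time $3(\sigma-\Delta(\sigma\bmod P,l))$. These schedules are simple, have period $p=3P$, and satisfy $s_i\le r_i$.

After one step every trace is at a time $3\sigma$. Call $\sigma\bmod P$ its state. Under $s$ the state decreases to $0$ and stays there. So the loops of $s$ are the closed words started at multiples of $p$, and a loop with $d$ steps has duration $2dp$. Under $r$ the state follows $f$. From a multiple of $3$, the $r$-duration differs from $p$ times the total cost by less than $p$.

Suppose that the automata accept no common word. Run all $h$ of them from their initial states on $w_0\cdots w_{d-1}$. Each letter costs at least $2h$ in total, since at each letter $3$ some automaton is in a nonaccepting state. So one of the runs costs at least $2d$, and Theorem 3(iv) holds with $\alpha=1$.

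Suppose instead that they all accept $y$. Consider the loop formed by $K$ copies of $y3$, closed by its first letter. After a number of steps bounded independently of $K$, every $r$-trace is in an initial state at the beginning of a copy. Each further copy costs one less than twice its number of letters. Thus $\max_{t'}D_r(t',w)\le2dp-Kp+O(1)$ as $K\to\infty$, and Theorem 3(iv) fails.

Hence (1.2) holds exactly when there is no common word. Since PSPACE is closed under complements, the proof is complete. ∎
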